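\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\epsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\hM}{\widehat{M}}

\title{Learning One-Hidden-Layer ReLU Networks\\ via Pad\'e Approximants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We revisit the task of learning a signed sum of $k$ ReLUs from standard Gaussian examples in $\R^d$.
Diakonikolas and Kane proved that $L_2$-error $\eps$ can be reached with $(dk/\eps)^{O(k)}$ samples and time.
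We give a short, self-contained proof of their theorem that uses no tensors, no subspace recovery,
and no Schur polynomials. The value of the network at any given point is a linear term plus an integral
of a univariate rational function of degree at most $k$. We estimate the first $2k$ Taylor coefficients
of this function by sample averages and fit a Pad\'e approximant by linear programming.
The error of the fit is bounded by a single cross-multiplication.
\end{abstract}

\section{Introduction} \label{sec:intro}

Networks with one hidden layer are a basic test case for the computational theory of learning neural networks.
Their parameters cannot be recovered in general, since two units may be arbitrarily close and may nearly cancel.
A sequence of works~\cite{DKKZ20,DK20,CKM21,CDGKM23,CN24,DK24} has therefore studied PAC learning under
Gaussian inputs, where the learner only has to predict well.

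In this paper the unknown function $F:\R^d\to\R$ is
\begin{equation} \label{eqn:F}
F(x)=\sum_{i=1}^k w_i\,\relu(v_i\cdot x)\;,\qquad \|v_i\|_2=1\;,\qquad \sum_{i=1}^k|w_i|\le 1\;,
\end{equation}
where $\relu(t)=\max\{0,t\}$. The weights $w_i$ may have either sign, and the directions $v_i$ are arbitrary.

\paragraph{Our Result.}
We give a new proof of the main theorem of Diakonikolas and Kane~\cite{DK24}.

\begin{theorem}[Main Algorithmic Result] \label{thm:main}
For every sufficiently large constant $C$, there is an algorithm with the following guarantee.
Let $F$ be as in \eqref{eqn:F}, let $0<\eps\le 1/2$, and let $X\sim\cN(0,I_d)$.
Given $k$, $\eps$, and $N=(dk/\eps)^{Ck}$ independent examples $(X,F(X))$, the algorithm takes $\poly(N)$ time
and returns a function $\tilde F:\R^d\to\R$ that can be evaluated at any point in $\poly(N)$ time.
With probability at least $9/10$, it satisfies $\|\tilde F(X)-F(X)\|_2\le\eps$.
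\end{theorem}

We make three remarks. First, the proof gives a guarantee at every point. For $0<\eta\le1/2$, a sample of size
$(k/\eta)^{O(k)}$, independent of $d$, yields root mean squared error at most $\eta\|x\|_2$ at each fixed
$x\in\R^d$ (Proposition~\ref{prop:pointwise}). The dimension enters the sample size only because a Gaussian
test point has norm about $\sqrt d$.

Second, the learner is improper, as is that of~\cite{DK24}. It learns $2k+1$ polynomials of degree at most $4k$.
To predict at $x$, it evaluates them at $x/\|x\|_2$ and passes their values to a fixed deterministic routine.

Third, the argument relies on the homogeneity of the ReLU, and it does not find a low-dimensional subspace
on which $F$ approximately depends. The algorithm of~\cite{DK24} finds such a subspace as an intermediate step,
and its authors expect their method to apply to other activations.

\paragraph{Comparison to Prior Work.}
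Chen, Dou, Goel, Klivans, and Meka~\cite{CDGKM23} gave the first learner for \eqref{eqn:F} that runs in polynomial time
for each fixed $k$, with an exponent quasi-polynomial in $k$. Chen and Narayanan~\cite{CN24} simplified that algorithm
and lowered the exponent to $O(k^2)$. The exponent $O(k)$ is due to~\cite{DK24}, and it matches the $d^{\Omega(k)}$ lower
bound for correlational statistical queries~\cite{DKKZ20}. Fully polynomial learners have recently been found for
positive weights~\cite{Zhe26,DDWZ26}. For networks with at most $r$ negative weights, Liu and Yan~\cite{LY27} obtain time
$2^{O((r+1)^3)}(2/\eps)^{O((r+1)^2)}\poly(d,k)$. These recent bounds do not imply Theorem~\ref{thm:main},
and the proof in~\cite{DK24} is the only earlier one that we know.

That proof estimates the Hermite moment tensors of order up to $4k$, using hypercontractivity, and extracts a
$k$-dimensional subspace from them spectrally. It then shows that the tensors of higher order also nearly lie in this subspace.
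This step uses tensor-valued Schur polynomials and the Jacobi--Trudi formula. A second round of estimation inside the subspace
and a bound on the Hermite tail complete the argument. We keep only a scalar form of the first estimation step.
Everything after it is replaced by a Riemann sum (Lemma~\ref{lem:sum}) and an inequality for univariate polynomials
(Proposition~\ref{prop:pade}).

Our ingredients have the following sources. The moment identity in Lemma~\ref{lem:moments} is standard in this
area~\cite{DKKZ20,CDGKM23,DK24}. Moment tensors are contracted along a random direction in~\cite{CDGKM23,CN24},
and the scalar moments that we use serve to test candidate directions in~\cite{DDWZ26}. Discretizing an integral for $|t|$
is a familiar way to construct rational approximations~\cite{Tre13}. Proposition~\ref{prop:pade} is a quantitative version of
the textbook proof that Pad\'e approximants are unique~\cite{BG96}. That a computed ratio can be accurate when its numerator
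and denominator are not is known as error autocorrection~\cite{Lit01}, and positivity constraints on denominators are also
used in rational fitting (see, e.g.,~\cite{KH25}). Finally, our univariate problem is close to that of recovering a $k$-atomic
probability measure from noisy moments~\cite{RSS14,WY20,FL23}. In particular, \cite{RSS14,FL23} fit a polynomial by convex
optimization, as we do. They then compute its roots and solve for the weights, which we avoid.
Our contribution is the reduction of prediction to a constrained Pad\'e problem at the test point.

\paragraph{Our Techniques.}
By homogeneity, it suffices to predict $F(u)$ for a unit vector $u$. Fix $u$ and put $t_i=v_i\cdot u$.
Correlating the labels with a Hermite polynomial in $u\cdot X$ estimates the power sum $\sum_i w_it_i^m$,
for $m=1$ and for even $m\ge2$. On the other hand,
\[
\relu(t)=\frac t2+\frac1\pi\int_0^\infty\frac{t^2}{1+t^2s^2}\,ds\;.
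\]
So $F(u)$ is determined by the first power sum and the values of $R(z)=\sum_i w_it_i^2/(1+t_i^2z)$ for $z\ge0$.
Up to sign, the Taylor coefficients of $R$ are the even power sums.

We need $R$ at large $z$, where its Taylor series may diverge. But $R$ is a ratio $A/P$ with $\deg A<k$ and $\deg P\le k$.
If another such ratio $B/Q$ has nearly the same first $2k$ Taylor coefficients, then the first $2k$ coefficients of $AQ-BP$
are small, and this polynomial has no others. Hence $A/P-B/Q=(AQ-BP)/(PQ)$ is small unless a denominator is close to zero.
The true denominator $P=\prod_i(1+t_i^2z)$ has constant term $1$ and nonnegative coefficients, whatever the signs of the $w_i$.
These conditions are linear, so we can impose them on $Q$ as well. Both denominators are then at least $1$ for $z\ge0$.
The distances between the units play no role.

\section{Preliminaries} \label{sec:prelims}

\paragraph{Notation.}
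We write $\|x\|_2$ for the Euclidean norm of a vector and $\|Y\|_2=\E[Y^2]^{1/2}$ for a real random variable.
Since the examples are real vectors, running time counts arithmetic operations, square roots, and comparisons of real numbers.
For a formal power series $f=\sum_{j\ge0}f_jz^j$, let
\[
\|f\|_*=\sum_{j=0}^{2k-1}|f_j|\;.
\]
This is a seminorm, and expanding the product shows that $\|fg\|_*\le\|f\|_*\|g\|_*$.

\paragraph{Hermite Analysis.}
The Hermite polynomials are defined by $e^{sy-s^2/2}=\sum_{m\ge0}\He_m(y)s^m/m!$.
We use two standard properties. They satisfy $y\He_m(y)=\He_{m+1}(y)+m\He_{m-1}(y)$ for $m\geq 1$.
They are also orthogonal under $G\sim\cN(0,1)$, with $\E[\He_m(G)^2]=m!$. Together these give
\begin{equation} \label{eqn:hermite}
\E[G^2\He_m(G)^2]=(m+1)!+m^2(m-1)!=(2m+1)\,m!\;.
\end{equation}

\section{Technical Results} \label{sec:technical}

Throughout this section, $u\in\R^d$ is a fixed unit vector and $t_i=v_i\cdot u\in[-1,1]$. We define
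\[
M_m(u)=\sum_{i=1}^k w_it_i^m\qquad\text{and}\qquad R_u(z)=\sum_{i=1}^k\frac{w_it_i^2}{1+t_i^2z}\;.
\]
By the geometric series, the Taylor expansion of $R_u$ at $0$ is
\begin{equation} \label{eqn:taylor}
R_u(z)=\sum_{j\ge0}M_{2j+2}(u)\,(-z)^j\;.
\end{equation}

\subsection{Analysis of ReLUs and Moment Estimation}

We will estimate $M_m(u)$ for $m$ in $J=\{1\}\cup\{2,4,\ldots,4k\}$. Set
\[
c_1=\frac12\qquad\text{and}\qquad c_{2j+2}=\frac{(-1)^j}{\sqrt{2\pi}}\cdot\frac{(2j)!}{2^j\,j!}\quad(j\ge0)\;,
\]
and note that $c_m^2\ge1/(2\pi)$ for all $m\in J$.

\begin{lemma} \label{lem:moments}
Let $X_1,\ldots,X_N\sim\cN(0,I_d)$ be independent, and for $m\in J$ let
\begin{equation} \label{eqn:estimator}
\hM_m(u)=\frac1{c_mN}\sum_{a=1}^N F(X_a)\,\He_m(u\cdot X_a)\;.
\end{equation}
Then $\|\hM_m(u)-M_m(u)\|_2\le5m^{m/2}/\sqrt N$.
\end{lemma}

\begin{proof}
Let $g(s)=\E[\relu(G+s)]$ for $G\sim\cN(0,1)$. Then $g'(s)=\Pr[G>-s]$ and $g''(s)=e^{-s^2/2}/\sqrt{2\pi}$,
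so $g^{(m)}(0)=c_m$. The density of $\cN(su,I_d)$ relative to $\cN(0,I_d)$ is $e^{s\,u\cdot x-s^2/2}$. Therefore
\[
\E\big[F(X)\,e^{s\,u\cdot X-s^2/2}\big]=\E[F(X+su)]=\sum_{i=1}^k w_i\,g(st_i)\;.
\]
Since $|F(x)|\le\|x\|_2$, we may differentiate under the expectation. Doing so $m$ times at $s=0$ gives
$\E[F(X)\He_m(u\cdot X)]=c_mM_m(u)$. Thus $\hM_m(u)$ is unbiased.

For the variance, write $v_i\cdot X=t_i\,(u\cdot X)+Z_i$, where $Z_i$ is independent of $u\cdot X$ and has mean $0$
and variance $1-t_i^2$. By \eqref{eqn:hermite} and $m!\le m^{m-1}$,
\[
\E\big[(v_i\cdot X)^2\,\He_m(u\cdot X)^2\big]=t_i^2(2m+1)\,m!+(1-t_i^2)\,m!\le3m^m\;.
\]
Cauchy--Schwarz gives $F(X)^2\le\sum_i|w_i|(v_i\cdot X)^2$, so $\E[F(X)^2\He_m(u\cdot X)^2]\le3m^m$ as well.
The variance of $\hM_m(u)$ is therefore at most $6\pi m^m/N\le25m^m/N$.
\end{proof}

Next we express $F(u)$ through $R_u$. For an integer $n\ge1$ and a function $\rho:[0,n^2]\to\R$, let
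\[
L_n(\rho)=\frac1{\pi n}\sum_{\ell=1}^{n^2}\rho(\ell^2/n^2)\;.
\]
The map $L_n$ is linear, and $|L_n(\rho)|\le(n/\pi)\sup_{[0,n^2]}|\rho|$.

\begin{lemma} \label{lem:sum}
We have $|F(u)-M_1(u)/2-L_n(R_u)|\le1/n$.
\end{lemma}

\begin{proof}
For $|t|\le1$, the function $f(s)=t^2/(1+t^2s^2)$ is nonincreasing on $(0,\infty)$, is at most $\min\{1,s^{-2}\}$,
and has $\int_0^\infty f=\pi|t|/2$. By monotonicity, $\frac1n\sum_{\ell=1}^{n^2}f(\ell/n)$ lies between $\int_{1/n}^nf$
and $\int_0^\infty f$. These two integrals differ by at most $2/n$. Since $\relu(t)=t/2+|t|/2$, we get
\[
\bigg|\relu(t)-\frac t2-\frac1{\pi n}\sum_{\ell=1}^{n^2}f(\ell/n)\bigg|\le\frac2{\pi n}\le\frac1n\;.
\]
Apply this to each $t_i$ and sum with weights $w_i$, using $\sum_i|w_i|\le1$.
\end{proof}

\subsection{Pad\'e Approximants and Key Technical Result}

It remains to recover $R_u$ on $[0,n^2]$ from approximate Taylor coefficients. We search over the following convex set.

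\begin{definition}[Admissible Pair] \label{def:admissible}
A pair $(B,Q)$ of real polynomials is \emph{admissible} if $\deg B\le k-1$, $\deg Q\le k$,
the coefficients of $Q$ are nonnegative, $Q(0)=1$, and $Q(1)\le2^k$.
\end{definition}

For an admissible pair we have $\|Q\|_*\le2^k$, and $Q(z)\ge1$ for all $z\ge0$. Since $0\le t_i^2\le1$, the pair
\begin{equation} \label{eqn:true-pair}
A(z)=\sum_{i=1}^k w_it_i^2\prod_{j\ne i}(1+t_j^2z)\;,\qquad P(z)=\prod_{i=1}^k(1+t_i^2z)
\end{equation}
is admissible, and $R_u=A/P$.

\begin{proposition} \label{prop:pade}
Let $(A,P)$ be admissible, and let $S$ be a polynomial with $\|S-A/P\|_*\le\delta$, where $A/P$ is expanded at $0$.
Let $(B,Q)$ minimize $\|QS-B\|_*$ over admissible pairs. Then, for all $T\ge1$ and $z\in[0,T]$,
\[
\bigg|\frac{A(z)}{P(z)}-\frac{B(z)}{Q(z)}\bigg|\le2\cdot4^k\,T^{2k-1}\,\delta\;.
\]
\end{proposition}

\begin{proof}
By minimality, $\|QS-B\|_*\le\|PS-A\|_*=\|P\cdot(S-A/P)\|_*\le2^k\delta$. The identity
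\[
AQ-BP=P\cdot(QS-B)-Q\cdot(PS-A)
\]
now gives $\|AQ-BP\|_*\le2\cdot4^k\delta$. The polynomial $AQ-BP$ has degree at most $2k-1$, so this seminorm counts
all of its coefficients. Hence $|(AQ-BP)(z)|\le2\cdot4^kT^{2k-1}\delta$. Dividing by $P(z)Q(z)\ge1$ finishes the proof.
\end{proof}

\section{Algorithm and Analysis: Proof of Theorem~\ref{thm:main}} \label{sec:alg}

The algorithm has one accuracy parameter, an integer $n\ge1$, and it requires $N\ge(6kn)^{8k}$ examples.

\bigskip

\noindent\fbox{%
\begin{minipage}{0.96\linewidth}
\textbf{Algorithm} \textsc{Learn-by-Pad\'e-Approximation}
\begin{enumerate}
\item For each $m\in J$, use the examples to form the polynomial $u\mapsto\hM_m(u)$ of \eqref{eqn:estimator}.
\item Return the function $\tilde F$ with $\tilde F(0)=0$ whose value at $x\ne0$ is computed as follows.
\begin{enumerate}
\item Let $u=x/\|x\|_2$ and $S(z)=\sum_{j=0}^{2k-1}\hM_{2j+2}(u)\,(-z)^j$.
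\item \label{step:lp} Find an admissible pair $(B,Q)$ that minimizes $\|QS-B\|_*$.
\item Set $\tilde F(x)=\|x\|_2\,\big(\hM_1(u)/2+L_n(B/Q)\big)$.
\end{enumerate}
\end{enumerate}
\smallskip
\end{minipage}}

\bigskip

We first account for samples and time. For Theorem~\ref{thm:main} we take $n=\lceil7\sqrt d/\eps\rceil$. Since $\eps\le1/2$,
\[
(6kn)^{8k}\le(48k\sqrt d/\eps)^{8k}\le(dk/\eps)^{56k}\;,
\]
so every $C\ge56$ provides enough examples. We store the polynomials $\hM_m$ in the form \eqref{eqn:estimator}.
Evaluating them at $u$ takes $O(N(d+k))$ operations by the Hermite recurrence, and computing $L_n(B/Q)$ takes $O(kn^2)$.

Step~\ref{step:lp} is a linear program. Its variables are the $2k$ free coefficients of $(B,Q)$ and upper bounds
$e_0,\ldots,e_{2k-1}$ on the absolute values of the first $2k$ coefficients of $QS-B$. It has $5k+1$ inequality constraints,
and it minimizes $\sum_je_j\ge0$. The feasible region is nonempty and contains no line, so the minimum is attained at a vertex.
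We can list all vertices in $2^{O(k)}$ operations and take the first optimal one. Thus $\tilde F$ is constructed and evaluated
in $\poly(N)$ time. The computation is deterministic and finite, so $\tilde F(x)$ is jointly measurable in $x$ and the examples.

We turn to correctness, starting with a single test point.

\begin{proposition} \label{prop:pointwise}
Let $n\ge1$ and $N\ge(6kn)^{8k}$. For every $x\in\R^d$, we have $\E[(\tilde F(x)-F(x))^2]\le4\|x\|_2^2/n^2$,
where the expectation is over the examples.
\end{proposition}

\begin{proof}
Both $F$ and $\tilde F$ are positively homogeneous, so we may assume that $x=u$ is a unit vector.
Let $\delta=\sum_{m\in J}|\hM_m(u)-M_m(u)|$. By \eqref{eqn:taylor}, we have $\|S-R_u\|_*\le\delta$.
Apply Lemma~\ref{lem:sum}, and then Proposition~\ref{prop:pade} with the pair \eqref{eqn:true-pair} and $T=n^2$.
For every outcome of the examples, this gives
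\begin{align*}
|\tilde F(u)-F(u)|
&\le\frac1n+\frac\delta2+|L_n(B/Q-R_u)|\\
&\le\frac1n+\frac\delta2+\frac n\pi\cdot2\cdot4^kn^{4k-2}\,\delta
\;\le\;\frac{1+4^kn^{4k}\delta}{n}\;.
\end{align*}
Since $|J|\le3k$, Lemma~\ref{lem:moments} and the triangle inequality give
\[
4^kn^{4k}\|\delta\|_2\le4^kn^{4k}\cdot\frac{15k\,(4k)^{2k}}{(6kn)^{4k}}=\frac{15k\cdot64^k}{1296^k\,k^{2k}}\le1\;.
\]
Hence $\|\tilde F(u)-F(u)\|_2\le2/n$.
\end{proof}

Finally, let $X\sim\cN(0,I_d)$ be independent of the examples, so that $\E[\|X\|_2^2]=d$.
By Tonelli's theorem and Proposition~\ref{prop:pointwise},
\[
\E_{\mathrm{examples}}\Big[\E_X\big[(\tilde F(X)-F(X))^2\big]\Big]\le\frac{4d}{n^2}\le\frac{4\eps^2}{49}\;.
\]
By Markov's inequality, the inner expectation exceeds $\eps^2$ with probability at most $4/49<1/10$.
Theorem~\ref{thm:main} follows. \qed

\section{Conclusions} \label{sec:concl}

We have derived the $(dk/\eps)^{O(k)}$ bound for signed ReLU networks from a univariate approximation problem
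at the test point. Like the learner of~\cite{DK24}, ours uses the labels only through their correlations with polynomials.
In view of the lower bound of~\cite{DKKZ20}, one should not expect such a method to improve on the $d^{O(k)}$ dependence.
As far as we know, it is still open whether arbitrary signed networks can be learned in time $\poly(d,k,1/\eps)$.

\begin{thebibliography}{DDWZ26}

\bibitem[BG96]{BG96}
G.~A. Baker, Jr. and P.~Graves-Morris.
\newblock {\em Pad\'e Approximants}.
\newblock Cambridge University Press, second edition, 1996.

\bibitem[CDG$^+$23]{CDGKM23}
S.~Chen, Z.~Dou, S.~Goel, A.~R. Klivans, and R.~Meka.
\newblock Learning narrow one-hidden-layer ReLU networks.
\newblock In {\em COLT}, 2023. arXiv:2304.10524.

\bibitem[CKM21]{CKM21}
S.~Chen, A.~R. Klivans, and R.~Meka.
\newblock Learning deep ReLU networks is fixed-parameter tractable.
\newblock In {\em FOCS}, pages 696--707, 2021.

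\bibitem[CN24]{CN24}
S.~Chen and S.~Narayanan.
\newblock A faster and simpler algorithm for learning shallow networks.
\newblock In {\em COLT}, pages 981--994, 2024. arXiv:2307.12496.

\bibitem[DDWZ26]{DDWZ26}
I.~Diakonikolas, J.~Diakonikolas, P.~Wang, and N.~Zarifis.
\newblock Learning positive linear combinations of ReLUs in fully polynomial time.
\newblock arXiv:2610.32940, 2026.

\bibitem[DK20]{DK20}
I.~Diakonikolas and D.~M. Kane.
\newblock Small covers for near-zero sets of polynomials and learning latent variable models.
\newblock In {\em FOCS}, pages 184--195, 2020.

\bibitem[DK24]{DK24}
I.~Diakonikolas and D.~M. Kane.
\newblock Efficiently learning one-hidden-layer ReLU networks via Schur polynomials.
\newblock In {\em COLT}, pages 1364--1378, 2024. arXiv:2307.12840.

\bibitem[DKKZ20]{DKKZ20}
I.~Diakonikolas, D.~M. Kane, V.~Kontonis, and N.~Zarifis.
\newblock Algorithms and SQ lower bounds for PAC learning one-hidden-layer ReLU networks.
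\newblock In {\em COLT}, pages 1514--1539, 2020.

\bibitem[FL23]{FL23}
Z.~Fan and J.~Li.
\newblock Efficient algorithms for sparse moment problems without separation.
\newblock In {\em COLT}, 2023. arXiv:2207.13008.

\bibitem[KH25]{KH25}
B.~Kasz\'as and G.~Haller.
\newblock Globalizing manifold-based reduced models for equations and data.
\newblock arXiv:2505.05876, 2025.

\bibitem[Lit01]{Lit01}
G.~Litvinov.
\newblock Approximate construction of rational approximations and the effect of error autocorrection. Applications.
\newblock arXiv:math/0101042, 2001.

\bibitem[LY27]{LY27}
Z.~Liu and Y.~Yan.
\newblock Learning ReLU networks with few negative output weights in polynomial time.
\newblock arXiv:2612.46329, 2027.

\bibitem[RSS14]{RSS14}
Y.~Rabani, L.~J. Schulman, and C.~Swamy.
\newblock Learning mixtures of arbitrary distributions over large discrete domains.
\newblock In {\em ITCS}, 2014.

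\bibitem[Tre13]{Tre13}
L.~N. Trefethen.
\newblock {\em Approximation Theory and Approximation Practice}.
\newblock SIAM, 2013.

\bibitem[WY20]{WY20}
Y.~Wu and P.~Yang.
\newblock Optimal estimation of Gaussian mixtures via denoised method of moments.
\newblock {\em Annals of Statistics}, 48(4):1981--2007, 2020.

\bibitem[Zhe26]{Zhe26}
Z.~Zheng.
\newblock Polynomial learning of positive ReLU networks under Gaussian inputs.
\newblock arXiv:2610.25116, 2026.

\end{thebibliography}

\end{document}
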